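# Global minimization with weak subgradients of small aperture: a polynomial method and the threshold $n^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract** A weak subgradient $(v,c)$ supports a nonconvex function by a cone, and the convergence estimates of the weak subgradient method contain a residual error proportional to $c$. This paper asks when that error can be removed at polynomial cost. We consider $L$-Lipschitz functions of $n$ variables for which every proximal subgradient $v$ forms a weak subgradient with $c=\lambda\|v\|$, and which have a minimizer within distance $R$ of the starting point. If $\lambda\le\lambda_0n^{-1/2-\delta}$, with $\lambda_0$ an absolute constant and $0<\delta\le1$, a randomized multilevel method finds a global $\varepsilon$-minimizer for every $\varepsilon>0$. It uses function values only, and its running time is a polynomial of degree $O(1/\delta)$ in $n$ and $LR/\varepsilon$. The exponent $1/2$ is sharp. For $0<\lambda\le1$, reaching a small multiple of $\lambda LR$ requires $\exp(\Omega(\lambda^2n))$ queries, even if each query returns a weak subgradient. An upper bound matches this exponent up to logarithmic factors. When the cones support the function only up to a quadratic term, the same threshold governs the computation of nearly stationary points.

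**Keywords** weak subgradient · nonconvex optimization · nonsmooth optimization · global convergence · Moreau envelope · oracle complexity

**Mathematics Subject Classification** 90C26 · 90C56 · 90C60 · 49J52

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb X}f(x),\tag{1}$$

where $n\ge2$, the set $\mathbb X\subset\mathbb R^n$ is nonempty, closed and convex, and $f:\mathbb X\to\mathbb R$ is $L$-Lipschitz. Our question is when supporting cones can replace supporting hyperplanes in an efficient method for finding a global minimum.

Weak subgradients $(v,c)$ were introduced by Azimov and Gasimov [1]. Dinc Yalcin and Kasimbeyli [7] turned them into a method that moves along $-v$ and projects onto $\mathbb X$. Their estimates for the objective values contain the term $c\,\mathrm{diam}(\mathbb X)$, so they give exact convergence only if the scalar components tend to zero. Their procedure for approximating weak subgradients also needs conditions on the directional derivative, which they propose weakening.

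We call $c/\|v\|$ the *aperture* of a weak subgradient. Our basic assumption is that every proximal subgradient $v$ forms a weak subgradient with $c=\lambda\|v\|$. This holds, for example, for a convex function composed with an unknown Lipschitz map whose difference from the identity has Lipschitz constant $\lambda/3\le1/3$. Such a function need not be Clarke regular or directionally differentiable. Its gradients can have norm of order $L$ almost everywhere, and the residual term of [7] is then of order $\lambda L\,\mathrm{diam}(\mathbb X)$.

Suppose that a minimizer lies within distance $R$ of the starting point. Let $0<\varepsilon\le LR$ and $\kappa=2LR/\varepsilon$. With absolute constants $\lambda_0$ and $C$, we prove the following for randomized methods.

- If $\lambda\le\lambda_0n^{-1/2-\delta}$ with $0<\delta\le1$, then $n^C\kappa^{C/\delta}$ function values, projections and arithmetic operations give a global $\varepsilon$-minimizer. The restriction on $\lambda$ does not depend on $\varepsilon$.
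- For every $\lambda\le\lambda_0$, it suffices to use $\kappa^{C(\lambda^2n+\ln n)}$ function values.
- For $\mathbb X=\mathbb R^n$, $0<\lambda\le1$ and $\varepsilon\le\lambda LR/1200$, every method needs $\exp(\Omega(\lambda^2n))$ queries, even with a weak subgradient oracle.

The upper bounds allow $c=c_0+\lambda\|v\|$ provided $\varepsilon\ge2c_0R$. If the cone inequality holds only up to a quadratic term, we obtain corresponding bounds for approaching a point with a small subgradient.

The closest algorithmic results concern functions that are uniformly close to convex ones. Belloni et al. [3] reach accuracy $\varepsilon$ when the deviation is $O(\varepsilon/n)$, and Risteski and Li [14] determine the tolerable deviation up to logarithmic factors. There the deviation must vanish with $\varepsilon$, whereas here the nonconvexity stays fixed. The subgradient guarantees under hidden convexity in [8] assume weak convexity.

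Nearly stationary points can be computed efficiently for weakly convex functions [5,6], and [9] treats paraconvex functions. For general Lipschitz functions this task is intractable [11], although the weaker Goldstein condition can be attained [15]. Our lower bound adapts the hidden channel of Kornowski and Shamir [11] so that its aperture is controlled.

We also use Gaussian difference quotients [13] and reweighted Gaussian samples [4]. The new ingredient is a recursion that reduces the error of a weak subgradient. Informally, an error $\beta$ in slopes causes an error $\beta^2t$ in the value of the Moreau envelope with parameter $t$. Gaussian differences with standard deviation $st$ turn these values into a gradient with bias $\beta^2/s$. Near a minimizer the sampled slopes are of order $s\sqrt n$, so their cones add an error $\lambda s\sqrt n$. The best $s$ gives a new error of order $\beta(\lambda\sqrt n)^{1/2}$, which is an improvement when $\lambda\sqrt n$ is small.

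Section 2 defines the function class and studies its Moreau envelopes. Section 3 approximates weak subgradients of a smoothed envelope. Section 4 presents the method and its convergence theorems, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Weak Subdifferential

The norm is Euclidean, and $f$ is extended by $+\infty$ outside $\mathbb X$. The letter $C$ denotes absolute constants.

**Definition 1** [1] A pair $(v,c)\in\mathbb R^n\times\mathbb R_+$ is a weak subgradient of $f$ at $x\in\mathbb X$, written $(v,c)\in\partial^wf(x)$, if
$$f(y)\ge f(x)+\langle v,y-x\rangle-c\|y-x\|\qquad\text{for all }y\in\mathbb X.$$

A vector $v$ is a *proximal subgradient*, written $v\in\partial_Pf(x)$, if $f(y)\ge f(x)+\langle v,y-x\rangle-M\|y-x\|^2$ for some $M$ and all $y$ near $x$. At boundary points this includes the contribution of the constraint.

**Definition 2** Let $\lambda,c_0,\rho\ge0$ and $c(v)=c_0+\lambda\|v\|$. A Lipschitz function $f$ on $\mathbb X$ belongs to $\mathcal W(\lambda,c_0,\rho)$ if
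$$f(y)\ge f(x)+\langle v,y-x\rangle-c(v)\|y-x\|-\frac\rho2\|y-x\|^2\tag{2}$$
for all $x,y\in\mathbb X$ and $v\in\partial_Pf(x)$.

**Remark 1** For $\rho=0$, condition (2) says that $(v,c(v))\in\partial^wf(x)$. The term $c_0$ corresponds to the $\varepsilon$-convexity of [10], and the term $\lambda\|v\|$ is analogous to the inequality defining super-regular sets [12]. Lipschitz $\rho$-weakly convex functions belong to $\mathcal W(0,0,\rho)$. If $\mathbb X=\mathbb R^n$ and the cones support $f$ only within distance $r_0$, then (2) holds with $\rho=4L/r_0$.

**Proposition 1** *Let $g:\mathbb R^n\to\mathbb R$ be Lipschitz, with $g+\frac\varrho2\|\cdot\|^2$ convex for some $\varrho\ge0$. Let $\Phi:\mathbb R^n\to\mathbb R^n$ be such that $\Phi-I$ is $\mu$-Lipschitz with $\mu\le1/3$, and let $\psi:\mathbb R^n\to\mathbb R$ be $\ell$-Lipschitz. Then $f=g\circ\Phi+\psi$ belongs to $\mathcal W(3\mu,3\ell,2\varrho)$.*

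*Proof* By the contraction principle $\Phi$ is a bijection. It changes distances by factors between $1-\mu$ and $1+\mu$. Let $v\in\partial_Pf(x)$ and $\gamma=\mu\|v\|+\ell$, and put
$$A(y)=f(y)-f(x)-\langle v,y-x\rangle,$$
$$B(y)=g(\Phi(y))-g(\Phi(x))-\langle v,\Phi(y)-\Phi(x)\rangle.$$
Then $|A(y)-B(y)|\le\gamma\|y-x\|$. Taking $\Phi(y)=\Phi(x)+sd$ with $s\downarrow0$ gives
$$g'(\Phi(x);d)\ge\langle v,d\rangle-\frac{\gamma}{1-\mu}\|d\|.$$
Weak convexity gives $g(u+d)-g(u)\ge g'(u;d)-\frac\varrho2\|d\|^2$ for all $u,d$. Since $(1+\mu)/(1-\mu)\le2$ and $(1+\mu)^2\le2$, we obtain $B(y)\ge-2\gamma\|y-x\|-\varrho\|y-x\|^2$. Hence $A(y)\ge-3\gamma\|y-x\|-\varrho\|y-x\|^2$. □

**Example 1** If $\phi$ is any $\mu$-Lipschitz function with $\mu\le1/3$, and $s>0$, then $|x_2-\phi(x_1)|+s|x_1|$ belongs to $\mathcal W(3\mu,0,0)$. The valley may oscillate at all scales, and its slope $s$ may be arbitrarily small compared with $\mu$.

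### 2.1 Moreau Envelope and Weak Subdifferential

For $z\in\mathbb R^n$ and $t>0$, put
$$Q_t(y;z)=f(y)+\frac{\|y-z\|^2}{2t},\qquad F_t(z)=\min_{y\in\mathbb X}Q_t(y;z).$$
The minimum is attained because $f$ is Lipschitz and $\mathbb X$ is closed. Let $P_t(z)$ be the set of vectors $(z-w)/t$, where $w$ ranges over the minimizers.

**Lemma 1** *Let $f\in\mathcal W(\lambda,c_0,\rho)$, $\rho t\le1/10$, $p\in P_t(z)$ and $w=z-tp$. For every $y\in\mathbb X$,*
$$\|y-w\|^2\le8t\,[Q_t(y;z)-F_t(z)]+16c(p)^2t^2.\tag{3}$$
*If $t=1$, $d\in\mathbb R^n$ and $p'\in P_1(z+d)$, then*
$$F_1(z+d)\le F_1(z)+\langle p,d\rangle+\tfrac12\|d\|^2,\tag{4}$$
$$F_1(z+d)\ge F_1(z)+\langle p,d\rangle-c(p)\|d\|-\rho\|d\|^2-c(p)^2,\tag{5}$$
$$\|p'-p\|\le\|d\|+2c(p)+2c(p').\tag{6}$$

*Proof* We have
$$0\le Q_t(y;z)-F_t(z)=f(y)-f(w)-\langle p,y-w\rangle+\frac{\|y-w\|^2}{2t}.$$
Thus $p\in\partial_Pf(w)$. By (2), the right-hand side is at least
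$$\frac{\|y-w\|^2}{4t}-c(p)\|y-w\|\ge\frac{\|y-w\|^2}{8t}-2c(p)^2t,$$
which proves (3). Inequality (4) is $F_1(z+d)\le Q_1(w;z+d)$.

Put $m=p'-p$ and $w'=z+d-p'$, so that $w'-w=d-m$. By (2),
$$\begin{aligned}F_1(z+d)-F_1(z)&=f(w')-f(w)+\langle p,m\rangle+\tfrac12\|m\|^2\\&\ge\langle p,d\rangle+\tfrac12\|m\|^2-c(p)(\|d\|+\|m\|)-\rho(\|d\|^2+\|m\|^2).\end{aligned}$$
Now (5) follows from $\frac14\|m\|^2-c(p)\|m\|\ge-c(p)^2$.

Finally, let $s=\|w'-w\|$ and $\gamma=c(p)+c(p')$. Adding (2) at $w$ and at $w'$ gives $\langle m,w'-w\rangle\ge-\gamma s-\rho s^2$. Therefore
$$\|d\|^2\ge\|m\|^2+\tfrac12s^2-2\gamma s\ge\|m\|^2-2\gamma^2,$$
which implies (6). □

## 3 Approximation of Weak Subgradients

Fix real numbers $0<\theta\le10^{-3}$ and $1\le k\le n$, and set
$$\eta=\theta^6\sqrt{k/n},\quad b=\theta^2\eta,\quad\sigma=\frac{\theta^4}{\sqrt n},\quad r=\sigma\sqrt k,\quad T=\frac\theta{\eta^2},\quad\pi_0=\eta^9e^{-2k}.\tag{7}$$
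Note that $br=\eta^2$, $r\le\theta^4$, $T\ge\theta^{-11}$ and $\ln(1/\pi_0)\le n\theta^{-7}$. Until the end of Proposition 3 we assume
$$f\in\mathcal W(\lambda,c_0,\rho),\qquad\lambda\le b=\theta^8\sqrt{k/n}.\tag{8}$$

**Definition 3** A *$\beta$-solver* is a randomized procedure that receives $z\in\mathbb R^n$ and $t>0$ with $\rho t\le1/10$, and always returns a point $y\in\mathbb X$ and its value $f(y)$. If $P_t(z)$ contains a vector of norm at most $\beta/\eta$, then with probability at least $2/3$ the output satisfies
$$Q_t(y;z)\le F_t(z)+\beta^2t.$$

A *boosted call* consists of $\lceil\ln(1/\pi_0)\rceil$ independent calls and keeps the output with the least $Q_t$. Under the condition on $P_t(z)$, it fails with probability at most $\pi_0$.

**Lemma 2** *Returning the projection $y=\mathcal P_{\mathbb X}(z)$ is a $\beta$-solver for every $\beta\ge L$. Its error bound holds without any condition on $P_t(z)$.*

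*Proof* For $w\in\mathbb X$ we have $\|w-z\|^2\ge\|y-z\|^2+\|w-y\|^2$. Hence
$$Q_t(y;z)-Q_t(w;z)\le L\|w-y\|-\frac{\|w-y\|^2}{2t}\le\frac{L^2t}2.\qquad\square$$

We shall construct a $\theta\beta$-solver from a $\beta$-solver. A change of scale in Section 4 reduces this task to the following situation, which is assumed for the rest of this section.

**Assumption 1** *An $\eta$-solver is available, $c_0\le\theta\eta$ and $\rho T\le1/10$. A point $\bar x$ is given for which some $\bar p\in P_T(\bar x)$ has $\|\bar p\|\le\theta$.*

At $(\bar x,T)$ the available solver has error $\eta^2T=\theta$, and we must reduce it to $\theta^3$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. Define
$$F=F_1,\qquad q(x)=\frac{\|x-\bar x\|^2}{2(T-1)},\qquad\Psi=F+q,\qquad H(x)=\mathbb EF(x+\sigma\xi)+q(x).$$
Completing the square gives
$$Q_1(y;x)+q(x)=Q_T(y;\bar x)+\frac T{2(T-1)}\Big\|x-y-\frac{\bar x-y}T\Big\|^2.\tag{9}$$
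Thus $\Psi$ attains its minimum $\Psi^*=F_T(\bar x)$. Put
$$S=\{x:\Psi(x)\le\Psi^*+2\theta\},\qquad S^+=\{x:\operatorname{dist}(x,S)\le1/5\}.$$
The next lemma bounds the slopes near $S$ independently of $L$.

**Lemma 3** *For $x\in S^+$, $h\in\mathbb R^n$ and $p'\in P_1(x+h)$,*
$$\|p'\|\le\tfrac35+2\|h\|,\qquad|F(x+h)-F(x)|\le\tfrac35\|h\|+3\|h\|^2.\tag{10}$$
*The function $H$ is smooth, and for $x\in S^+$,*
$$\mathbb E\|\nabla F(x+\sigma\xi)\|^2\le1,\qquad|H(x)-\Psi(x)|\le\theta^4,\qquad\|\nabla H(x)\|\le2.\tag{11}$$

*Proof* Take $z\in S$ and $p\in P_1(z)$, and put $y=z-p$. By (9),
$$Q_T(y;\bar x)\le\Psi^*+2\theta,\qquad\|p-(\bar x-y)/T\|\le2\sqrt\theta.$$
Let $w=\bar x-T\bar p$. Since $c(\bar p)\le\eta$, inequality (3) gives $\|y-w\|^2\le32\eta^2T^2\le\theta^2T^2$. Hence $\|y-\bar x\|\le2\theta T$ and
$$\|p\|\le2\sqrt\theta+2\theta\le1/10.$$
It also follows that $\|\nabla q\|\le(2\theta T+1)/(T-1)\le1$ on $S^+$.

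Since $\lambda,c_0\le10^{-3}$, inequality (6) shows that every vector in $P_1(z+d)$ has norm at most $1/5+2\|d\|$. This proves the first bound in (10). Applying (4) in both directions gives the second.

By (4) and (10), $F$ is locally Lipschitz. At its points of differentiability, (4) forces $P_1(z)=\{\nabla F(z)\}$, so $\nabla F$ has at most linear growth. Therefore $H$ is smooth, and Gaussian integration by parts gives
$$\nabla H(x)-\nabla q(x)=\mathbb E\nabla F(x+\sigma\xi)=\sigma^{-1}\mathbb E\big[(F(x+\sigma\xi)-F(x))\xi\big].\tag{12}$$
The bounds (11) now follow from (10) and $\mathbb E\|\sigma\xi\|^2=\theta^8$. □

On $S^+$, the pair $(\nabla H(x),c_0+\lambda)$ is a weak subgradient of $H$ up to a small additive error. Consequently, a small gradient certifies a nearly optimal value.

**Lemma 4** *For $x\in S^+$ and $d\in\mathbb R^n$,*
$$H(x+d)\le H(x)+\langle\nabla H(x),d\rangle+\|d\|^2,\tag{13}$$
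$$H(x+d)\ge H(x)+\langle\nabla H(x),d\rangle-(c_0+\lambda)\|d\|+\frac{2\|d\|^2}{5T}-(c_0+\lambda)^2.\tag{14}$$
*If in addition $\|\nabla H(x)\|\le16b$, then $H(x)\le\Psi^*+\theta^4+\frac34\theta^3$.*

*Proof* Apply (4) and (5) at $z=x+\sigma\xi$, take expectations, and add the exact expansion of $q$. By (11), the $L^2$ norm of $c(\nabla F(z))$ is at most $c_0+\lambda$. Also $\frac1{2(T-1)}-\rho\ge\frac2{5T}$. This proves (13) and (14).

For the last assertion, let $A=16b+c_0+\lambda\le\theta\eta(1+17\theta)$, and choose $d$ so that $x+d$ minimizes $\Psi$. By (11) and (14),
$$\Psi^*+\theta^4\ge H(x+d)\ge H(x)-\big(\tfrac58T+1\big)A^2.$$
Finally, $(\frac58T+1)A^2\le\frac23\theta^3(1+17\theta)^2\le\frac34\theta^3$. □

We next estimate $H$ and its gradient. Write $\widetilde F(z)=Q_1(y;z)$, where $y$ is returned by a fresh boosted call of the $\eta$-solver at $(z,1)$. A *sample at $x$* is a pair $(\xi,Y)$, where $\xi$ is standard Gaussian and $Y$ is the projection of $\widetilde F(x+\sigma\xi)-\widetilde F(x)$ onto $[-1,1]$.

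**Lemma 5** *Let $x\in S$ and $D=F(x+\sigma\xi)-F(x)$. Then $Y=D+\zeta_1+\zeta_2$, where $|\zeta_1|\le\eta^2$ and $\|\zeta_2\|_{L^2}\le\eta^2e^{-k/2}$.*

*Proof* Since $\mathbb Ee^{\|\xi\|^2/4}=2^{n/2}$,
$$\mathbb P(\sigma\|\xi\|>1/5)\le2^{n/2}e^{-n/(100\theta^8)}\le e^{-n\theta^{-7}}\le\pi_0.$$
If $\sigma\|\xi\|\le1/5$, then (10) shows that $|D|\le1$ and that both calls meet the condition of Definition 3. Hence $|Y-D|\le\eta^2$ outside an event $B$ of probability at most $3\pi_0$.

From (10) and $\mathbb E\|\xi\|^8\le105n^4$ we get $\|Y-D\|_{L^4}\le2$. Set $\zeta_2=(Y-D)\mathbf 1_B$ and $\zeta_1=Y-D-\zeta_2$. Hölder's inequality gives $\|\zeta_2\|_{L^2}\le2(3\pi_0)^{1/4}\le\eta^2e^{-k/2}$. □

For $k=1$ the following procedure is a normalized weak subgradient step. For $k>1$ it reweights the samples, as in [4], to search a larger ball.

**Algorithm 1** One step from the point $x$.

*Case $k=1$.*

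1. Draw $N=\lceil n\sigma^{-2}b^{-4}\rceil$ independent samples at $x$, and put $v=\nabla q(x)+(N\sigma)^{-1}\sum_iY_i\xi_i$.
2. If $\|v\|\le5b$, report *stop*. Otherwise return $x^+=x-bv/\|v\|$.

*Case $k>1$.*

1. Let $\mathcal N$ be an $\eta^2$-net of the ball $\{\|h\|\le r\}$, contained in that ball, with $0\in\mathcal N$ and $|\mathcal N|\le(3/\eta^2)^n$.
2. Let $N$ be the least odd integer with $N\ge8\ln(|\mathcal N|/b^2)$. Draw $N$ independent groups of $\lceil4e^k\eta^{-4}\rceil$ independent samples at $x$.
3. For $h\in\mathcal N$, put $W_h=\exp(\langle\xi,h\rangle/\sigma-\|h\|^2/(2\sigma^2))$. Let $\widehat H(h)$ be $q(x+h)$ plus the median of the group averages of $YW_h$.
4. Let $\hat h$ minimize $\widehat H$. If $\widehat H(\hat h)>\widehat H(0)-7\eta^2$, report *stop*. Otherwise return $x^+=x+\hat h$.

**Proposition 2** *Let $x\in S$. With probability at least $1-b^2$, one of the following occurs:*

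*(a) Algorithm 1 returns $x^+$ with $\|x^+-x\|\le1/5$ and $H(x^+)\le H(x)-b^2$;*

*(b) it stops, and some $x'\in S^+$ satisfies $\|\nabla H(x')\|\le16b$ and $H(x)\le H(x')+15\eta^2$.*

*Proof* Let $k=1$. For every unit vector $u$, Lemma 5 and the Cauchy–Schwarz inequality give $|\mathbb E[(Y-D)\langle u,\xi\rangle]|\le2\eta^2$. By (12),
$$\|\mathbb Ev-\nabla H(x)\|\le2\eta^2/\sigma=2b.$$
Moreover $\mathbb E\|v-\mathbb Ev\|^2\le n/(N\sigma^2)\le b^4$. Hence $\|v-\nabla H(x)\|\le3b$ with probability at least $1-b^2$. On this event, a stop gives (b) with $x'=x$. A move gives (a), because (13) yields $H(x^+)-H(x)\le-5b^2+3b^2+b^2$.

Let $k>1$. The Gaussian change of measure gives
$$\mathbb EW_h=1,\qquad\mathbb EW_h^2\le e^k,\qquad\mathbb E[DW_h]=\mathbb EF(x+h+\sigma\xi)-F(x).$$
By Lemma 5, $|\mathbb E[YW_h]-\mathbb E[DW_h]|\le2\eta^2$. By Chebyshev's inequality, a group average is within $\eta^2$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-N/8}$. Thus, with probability at least $1-b^2$,
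$$|\widehat H(h)-(H(x+h)-F(x))|\le3\eta^2\qquad\text{for all }h\in\mathcal N.$$

On this event a move decreases $H$ by at least $\eta^2\ge b^2$, which gives (a). After a stop, $H(x+h)\ge H(x)-13\eta^2$ for $h\in\mathcal N$. By (11), $H\ge H(x)-15\eta^2$ on the whole ball of radius $r$ about $x$. Let $x'$ minimize $H+16b\|\cdot-x\|$ on this ball. Since $16br=16\eta^2$, the point $x'$ is interior. Hence $\|\nabla H(x')\|\le16b$, which gives (b). □

## 4 Multilevel weak subgradient method

One level of the method is the following procedure.

**Algorithm 2** Improvement of an $\eta$-solver at $(\bar x,T)$.

1. Obtain $y_1$ from a boosted call at $(\bar x,T)$, and set $x=y_1+(\bar x-y_1)/T$.
2. Apply Algorithm 1 at most $\lfloor2\theta/b^2\rfloor+1$ times. Replace $x$ by $x^+$ after each move, and leave the loop at the first stop.
3. Return the output $y$ of a boosted call at $(x,1)$.

**Proposition 3** *Assume (8) and $c_0\le\theta\beta$. A $\theta\beta$-solver can be implemented by at most $e^k(n/\theta)^C$ calls of a $\beta$-solver. If $k=1$, the additional work is at most $(n/\theta)^C$ arithmetic operations and Gaussian draws.*

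*Proof* For $a,K>0$, consider $\hat f(u)=f(au)/(aK)$ on $\mathbb X/a$. The proximal problem with data $(z,t)$ becomes the one with data $(z/a,tK/a)$. The vectors in $P_t(z)$, the constant $c_0$ and the level of a solver are divided by $K$. The numbers $\lambda$ and $\rho t$ do not change.

Choose $K=\beta/\eta$, and choose $a$ so that the requested parameter becomes $T$. Run Algorithm 2 in these coordinates. It returns a feasible point for every input, and (7) gives the stated bounds on its work. If the input meets the condition of a $\theta\beta$-solver, then Assumption 1 holds and the required accuracy is $(\theta\eta)^2T=\theta^3$.

Suppose that the calls in steps 1 and 3 succeed, and that every application of Algorithm 1 at a point of $S$ has outcome (a) or (b). The probability of a first failure is at most $2\pi_0+2\theta+b^2<1/3$.

By (9), the initial point $x_1$ satisfies $\Psi(x_1)\le\Psi^*+\theta$. If the current point is in $S$, the next one is in $S^+$. Since $H$ decreases, (11) gives
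$$\Psi(x^+)\le H(x_1)+\theta^4\le\Psi^*+\theta+2\theta^4.$$
By induction all iterates lie in $S$. The total decrease of $H$ is at most $\theta+2\theta^4\le2\theta$, so the loop ends with a stop.

Let $x'$ be the point in Proposition 2(b). By (9), (11) and Lemma 4,
$$\begin{aligned}Q_T(y;\bar x)&\le\Psi(x)+\eta^2\le H(x')+\theta^4+16\eta^2\\&\le\Psi^*+\tfrac34\theta^3+2\theta^4+16\eta^2\le F_T(\bar x)+\theta^3.\qquad\square\end{aligned}$$

Put $\lambda_0=10^{-24}$. We consider two regimes, each with a cost bound $N(\kappa)$ defined for $\kappa\ge2$.

| Regime | Restriction | $\theta$ | $k$ | $N(\kappa)$ |
|---|---|---|---|---|
| I | $\lambda\le\lambda_0n^{-1/2-\delta}$, $0<\delta\le1$ | $10^{-3}n^{-\delta/8}$ | $1$ | $n^C\kappa^{C/\delta}$ |
| II | $\lambda\le\lambda_0$ | $10^{-3}$ | $\max\{1,\lambda^2n/\lambda_0^2\}$ | $\kappa^{C(\lambda^2n+\ln n)}$ |

In regime I, *cost* counts function values, projections, arithmetic operations and Gaussian draws. In regime II it counts only function values and projections.

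**Corollary 1** *Let $f\in\mathcal W(\lambda,c_0,\rho)$ be $L$-Lipschitz, and let $\beta>0$ satisfy $c_0\le\beta\le L/2$. In either regime there is a $\beta$-solver of cost at most $N(L/\beta)$.*

*Proof* Both choices of parameters satisfy (8). Put $\kappa=L/\beta$ and $J=\lceil\ln\kappa/\ln(1/\theta)\rceil$. Start with Lemma 2 at the level $\theta^{-J}\beta\ge L$, and apply Proposition 3 a total of $J$ times. The cost is at most $B^J$, where $B=e^k(n/\theta)^C$.

In regime I we have $\ln B/\ln(1/\theta)=O(1/\delta)$ and $B=n^{O(1)}$, so $B^J\le n^{O(1)}\kappa^{O(1/\delta)}$. In regime II we have $J\le2\ln\kappa$ and $\ln B=O(\lambda^2n+\ln n)$. □

### 4.1 Convergence analysis for global supporting cones

**Theorem 1** *Let $f\in\mathcal W(\lambda,c_0,0)$ be $L$-Lipschitz, with a minimizer $x^*$ within distance $R$ of a given point $x_0$. Let $\varepsilon>0$ satisfy $2c_0R\le\varepsilon\le LR$. In either regime, a randomized method of cost at most $N(2LR/\varepsilon)$ returns $y\in\mathbb X$ such that*
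$$f(y)\le f(x^*)+\varepsilon$$
*with probability at least $2/3$. It accesses $f$ only through its values. In particular, for $c_0=0$ and fixed $\delta$, regime I gives every accuracy in time polynomial in $n$ and $LR/\varepsilon$.*

*Proof* Put $\beta=\varepsilon/(2R)$ and $t=R/\beta$. Every minimizer $w$ of $Q_t(\cdot\,;x_0)$ satisfies $\|w-x_0\|\le\|x^*-x_0\|\le R$, since $f(w)\ge f(x^*)$. The vectors in $P_t(x_0)$ therefore have norm at most $\beta\le\beta/\eta$. With probability at least $2/3$, the solver of Corollary 1 returns $y$ with
$$f(y)\le F_t(x_0)+\beta^2t\le f(x^*)+\frac{R^2}{2t}+\beta^2t=f(x^*)+\tfrac34\varepsilon.\qquad\square$$

Repeating the method and keeping the best point reduces the failure probability geometrically.

### 4.2 Convergence analysis for local supporting cones

For $\rho>0$ there may be nonglobal local minima. We then seek a nearly stationary point, using an inexact proximal point loop as in [6].

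**Theorem 2** *Let $f\in\mathcal W(\lambda,c_0,\rho)$ be $L$-Lipschitz with $\rho>0$, and let $x_0\in\mathbb X$ satisfy $f(x_0)-\inf f\le\Delta$. Let $\varepsilon>0$ satisfy $100c_0\le\varepsilon\le L$, and put $M=1+50\rho\Delta/\varepsilon^2$. In either regime there is a randomized method, using function values and of cost at most*
$$CM\ln(3M)\,N(10L/\varepsilon),$$
*whose output lies, with probability at least $2/3$, within distance $\varepsilon/(10\rho)$ of a point that has a proximal subgradient of norm at most $\varepsilon$.*

*Proof* Put $t=1/(10\rho)$. Corollary 1 constructs solvers at the levels $\beta_j=\theta^{-j}\varepsilon/10$, $0\le j\le J$. Their cost bounds form a geometric sequence.

Starting from $x=x_0$, call each of these solvers $\lceil\ln(3M)\rceil$ times at $(x,t)$, and keep the output $y$ with the least $Q_t$. If $f(y)\le f(x)-t\varepsilon^2/5$, replace $x$ by $y$ and repeat. Otherwise return $x$. There are at most $M$ rounds.

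Suppose that at some round there is $p\in P_t(x)$ with $\|p\|>\varepsilon$. Let $j$ be the least index with $\|p\|\le\beta_j/\eta$, or $j=J$ if there is none. Then $\beta_j\le\|p\|/10$. This is clear for $j=0$, and otherwise $\beta_j<\eta\|p\|/\theta$.

The guarantee of solver $j$ applies, since solver $J$ needs no condition. Hence $Q_t(y;x)\le F_t(x)+t\|p\|^2/100$ except with probability $1/(3M)$. As $c(p)\le\|p\|/50$, inequality (3) then gives $\|y-(x-tp)\|\le t\|p\|/3$. Thus $\|y-x\|\ge2t\|p\|/3$, and $F_t(x)\le f(x)$ yields
$$f(y)=Q_t(y;x)-\frac{\|y-x\|^2}{2t}\le f(x)+\Big(\frac1{100}-\frac29\Big)t\|p\|^2\le f(x)-\frac{t\varepsilon^2}5.$$
So the method does not stop at this round.

With probability at least $2/3$, every $p\in P_t(x)$ at the returned point therefore has $\|p\|\le\varepsilon$. Since $p\in\partial_Pf(x-tp)$, the theorem follows. □

## 5 Lower Bound

Let $\mathbb X=\mathbb R^n$ and $f\in\mathcal W(\lambda,0,0)$. A *weak subgradient oracle* answers a query $x$ with $f(x)$ and a pair $(v,\lambda\|v\|)$, where $v$ is a limit of proximal subgradients at points tending to $x$. Such limits exist, because proximal subgradients are bounded by $L$ and exist on a dense set. By (2), the pair belongs to $\partial^wf(x)$.

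**Theorem 3** *Let $0<\lambda\le1$ and $0<\varepsilon\le\lambda/600$. Consider the $2$-Lipschitz functions in $\mathcal W(\lambda,0,0)$ on $\mathbb R^n$ with a minimizer in the unit ball. Call a point acceptable if it is $\varepsilon$-optimal, or lies within distance $\varepsilon$ of a point with a proximal subgradient of norm at most $\varepsilon$. Suppose that a randomized method makes at most $N$ queries and returns an acceptable point with probability at least $2/3$, for every such function and every weak subgradient oracle. Then*
$$N+1\ge\tfrac23\exp(\lambda^2n/10368).$$

*Proof* Put $a=\lambda/72$ and $\nu(z)=z/\|z\|$. For a unit vector $u$, define
$$\Phi(x)=\|x\|\,\nu(\nu(x)-3au),\qquad\Phi(0)=0,$$
$$g(z)=\max\Big\{-a,\ \max_{\|p\|\le1,\ \langle p,u\rangle\le-a}\langle p,z\rangle\Big\},\qquad f_u=g\circ\Phi.$$

We first check that $f_u$ belongs to the class. For $x\ne0$, let $\omega=\nu(x)$ and $z=\omega-3au$. Then $\|\nu(z)-\omega\|\le6a$. From $D\nu(z)=(I-\nu(z)\nu(z)^\top)/\|z\|$ we get
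$$\|D\nu(z)-D\nu(\omega)\|\le\big|\|z\|^{-1}-1\big|+2\|\nu(z)-\omega\|\le18a.$$
Moreover,
$$(D\Phi(x)-I)h=\langle\omega,h\rangle(\nu(z)-\omega)+(D\nu(z)-D\nu(\omega))(h-\langle\omega,h\rangle\omega).$$
Hence $\Phi-I$ is Lipschitz with constant $24a=\lambda/3$. The function $g$ is convex and $1$-Lipschitz, so $f_u$ is $2$-Lipschitz, and Proposition 1 gives $f_u\in\mathcal W(\lambda,0,0)$. Since $\Phi(u)=u$, the minimum $-a$ is attained at $u$.

On the open cone $\mathcal C_u=\{x:\langle u,x\rangle<a\|x\|\}$ we have $\langle u,\nu(z)\rangle\le-2a/(1+3a)\le-a$. Therefore $f_u(x)=\|x\|$ on $\mathcal C_u\cup\{0\}$.

No point $x$ of this set is acceptable. It is not $\varepsilon$-optimal, because $a>6\varepsilon$. If $\|w-x\|\le\varepsilon$ and some $v\in\partial_Pf_u(w)$ had $\|v\|\le\varepsilon$, then (2) would give
$$-a=f_u(u)\ge f_u(w)-2\varepsilon\|u-w\|\ge\|x\|-2\varepsilon-2\varepsilon(1+\|x\|+\varepsilon)\ge-6\varepsilon,$$
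which is a contradiction.

Set $\nu(0)=e_1$. For each $u$, choose an oracle that answers $(\|x\|,\nu(x),\lambda)$ whenever $\nu(x)\in\mathcal C_u$. At the origin this is justified by taking a limit along $se_1$, $s\downarrow0$.

Now run the method with the answers $(\|x\|,\nu(x),\lambda)$ to all queries, and choose $u$ independently and uniformly on the sphere. For a fixed unit vector $\omega$, the spherical cap bound [2, Lemma 2.2] states that $\mathbb P(\langle u,\omega\rangle\ge a)\le e^{-a^2n/2}$. Except with probability $(N+1)e^{-a^2n/2}$, the directions of all queries and of the output lie in $\mathcal C_u$. In that case the run coincides with the run on $f_u$, and its output is not acceptable. Thus $(N+1)e^{-a^2n/2}\ge2/3$. □

**Remark 2** By scaling, the bound for global minimization holds for all $L,R>0$ when $\varepsilon\le\lambda LR/1200$. For $\lambda=n^{-1/2+\delta}\le1$, it gives $\exp(\Omega(n^{2\delta}))$ queries already with $LR/\varepsilon=O(\sqrt n)$. The exponent $1/2$ in regime I is therefore sharp, for Theorem 2 (take $\rho=1$) as well as for Theorem 1. Since all $2$-Lipschitz functions on $\mathbb R^n$ belong to $\mathcal W(0,4,0)$, the case $\lambda=1$ also shows that the restriction $\varepsilon\ge2c_0R$ in Theorem 1 is necessary up to a constant factor.

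## 6 Conclusion

When the proximal subgradients of a Lipschitz function form weak subgradients with $c=c_0+\lambda\|v\|$, the two parts of $c$ behave differently. The absolute part forces an error of order $c_0R$ on every polynomial method. The relative part can be removed in polynomial time if $\lambda$ is below $n^{-1/2}$ by a fixed power of $n$, and it cannot if $\lambda$ is above $n^{-1/2}$ by a fixed power. No condition on directional derivatives is needed.

Several questions remain. For $\lambda$ of order $n^{-1/2}$ our upper bound is quasi-polynomial, and we do not know whether a polynomial bound holds there. We also do not know the threshold for deterministic methods. Finally, our constants and polynomial degrees are very large, so a practical version of the recursion is still to be found.
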